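\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,{\rm d}}

\title{A Direct Proof of Stability for Speculative Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a speculative queueing network, a job whose service reaches a timeout is stopped and sent to a random queue, where it runs to completion. Arrivals are Poisson, job sizes have finite means, and the re-routing probabilities do not depend on the first queue. Anselmi and Walton proved, by means of fluid limits, that under work-conserving head-of-the-line scheduling the network is positive Harris recurrent if every nominal load is below one. We give a short, self-contained proof that works on the stochastic network itself. One drift computation, for a soft maximum of the workloads, leads to a bound on the mean time the network takes to empty. No assumption is added. The head-of-the-line property is not used, so processor sharing is covered as well.
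\end{abstract}

\section{Introduction}

A job in a computing cluster may be slow because of the machine on which it happens to run. A common remedy, called \emph{speculation}, is to stop the job after a while and try again elsewhere. Anselmi and Walton~\cite{AW} modeled this practice as a queueing network with timeouts. Their main theorem states that the network is stable when each server is offered less work than it can do. Their study of timeout design rests on this theorem.

The statement needs proof because timeouts create feedback, and networks with feedback can be unstable although no server is overloaded~\cite{Bramson94}. Here, for example, a server may hold back the jobs that are going to time out and then release them in a burst.

\subsection{Model, Results and Contributions}

We reprove the main theorem of~\cite{AW} at full strength, as Theorem~\ref{th1} below. Servers and timeouts are heterogeneous, the two sizes of a job may be dependent, and only their first moments are assumed finite.

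The proof in~\cite{AW} recasts the system as a multiclass network and shows that its fluid model drains. It calls on the fluid limit theorem and the fluid stability criterion (\cite[Theorems~4.1 and~4.2]{Dai}, \cite[Theorem~4.16]{Bramson08}), on a reduction that removes residual service times \cite[Lemma~5.3]{Dai}, and on two lemmas of Dai and Weiss~\cite{DW}.

Our proof uses none of these results. It needs a second-order Taylor bound, the compensation formula for Poisson arrivals, and the strong Markov property. There are three ideas:
\begin{itemize}
\item We measure the work at each queue in units of the capacity that first executions leave spare. Apart from re-routed jobs, all busy queues then drain at the same mean rate.
\item We charge for a job's second execution when the job enters the network. The timing of the timeouts then plays no role.
\item We combine the queues through a soft maximum. It is almost linear on the scale of one job, and it almost ignores the empty queues when some queue is long.
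\end{itemize}
The outcome is Proposition~\ref{prop1}, a bound on the mean emptying time that is linear in the initial backlog. It holds under the same load condition for every work-conserving discipline that does not foresee arrivals or second executions. This includes processor sharing, which is excluded in \cite[Section~3.2]{AW}, where the authors expect a separate argument to apply.

\subsection{Organization}

Section~\ref{sec:lit} discusses earlier work and says which ingredients are borrowed. Section~\ref{sec:model} sets up the model, Section~\ref{sec:stab} states the results, and Section~\ref{sec:concl} concludes. The two proofs follow the references.

\section{Literature Review}
\label{sec:lit}

To our knowledge, the proof in~\cite{AW} is the only earlier proof of Theorem~\ref{th1}. In the notation introduced below, its Lyapunov function for the fluid model is
\[
\max_i \frac{\mu_i W_i}{p_{1,i}}+\sum_j m_jU_j ,
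\]
a largest weighted workload plus the mean work still to be re-routed. We owe this shape, and hence the second idea above, to~\cite{AW}. We change the weights, add a small charge per job and soften the maximum, after which the drift can be computed directly in the stochastic network. The new weights also allow $p_{1,i}=0$.

Smoothing a piecewise linear test function to obtain a stochastic Lyapunov function appears in Down and Meyn~\cite{DM}. The log-sum-exp smoothing that we use is standard in optimization; see Nesterov~\cite{Nesterov}. Sch\"onlein~\cite{Sch} builds Foster--Lyapunov functions from stable fluid networks in general. Bramson~\cite{Bramson11} uses a direct Lyapunov argument to treat all non-idling disciplines in join-the-shortest-queue networks, which have no feedback. Kompalli and Mazumdar~\cite{KM} study feedback under general work-conserving disciplines, but assume exponential service times and class-independent routing. Neither assumption is available here.

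Our last steps are classical, and we prove them where they are used. They are the passage from a drift inequality to a hitting time~\cite{MT}, the emptying of a small backlog during a gap in the arrivals~\cite{Bramson08}, and the construction of an invariant measure from a cycle~\cite{Asmussen}.

\section{Speculative Queueing Network}
\label{sec:model}

\subsection{Dynamics and Assumptions}

There are $N$ queues. Queue $i$ has speed $\mu_i>0$ and timeout $\tau_i\ge0$. Jobs arrive in a Poisson process of rate $\Lambda=\lambda N$ and carry i.i.d.\ marks $(\ell_1,\ell_2,\eta_1,\eta_2)$. The queues $\ell_1$ and $\ell_2$ have laws $(p_{0,i})$ and $(p_{1,i})$, and are independent of each other and of $(\eta_1,\eta_2)$. The sizes $\eta_1,\eta_2\ge0$ have any joint law with $\E[\eta_1+\eta_2]<\infty$. Put
\[
\sigma_1:=\frac{\eta_1}{\mu_{\ell_1}}\wedge\tau_{\ell_1},
\qquad
\sigma_2:=\frac{\eta_2}{\mu_{\ell_2}} .
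\]
A job first visits queue $\ell_1$, where it needs service time $\sigma_1$. If $\eta_1\le\mu_{\ell_1}\tau_{\ell_1}$, it then leaves. Otherwise it \emph{times out}, visits queue $\ell_2$, where it needs service time $\sigma_2$, and leaves after that. We call a job \emph{pending} during a first visit that will end in a timeout.

This is the model of~\cite{AW}, except that we do not need their assumption $\pp(\eta_1\le\mu_i\tau_i)>0$.

\subsection{Scheduling Disciplines}
\label{sec:disc}

We reveal the marks gradually. When a job arrives, we reveal $\ell_1$, $\sigma_1$ and whether it is pending. The pair $(\ell_2,\eta_2)$ stays hidden until the job times out. The \emph{history} consists of the initial configuration and of everything that has happened or been revealed since.

A discipline is \emph{admissible} if it bases its decisions on the history and every nonempty queue works at full rate. The work-conserving head-of-the-line disciplines of~\cite{AW} are admissible, since the class of a job there only records its queue, whether it is pending and, on a second visit, where it came from. Processor sharing is admissible too.

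An admissible discipline never looks at a hidden pair, so the following property holds at every fixed time and just before each pair is revealed. As in~\cite{AW}, jobs that are pending at time $0$ are treated like any other pending jobs.
\begin{itemize}
\item[(H)] Given the history, the hidden pairs of the pending jobs are independent of each other and of future arrivals. For a job pending at queue $j$, the pair has the law of $(\ell_2,\eta_2)$ given $\eta_1>\mu_j\tau_j$.
\end{itemize}
Each job makes at most two visits, so a bounded time interval contains finitely many events. Simultaneous events are processed one at a time, an arrival first.

\subsection{Further Notation}

At time $t$, queue $i$ holds $Q_i(t)$ jobs, of which $U_i(t)$ are pending. Its workload $W_i(t)$ is the service time that these jobs need to finish their current visits. Between events, $W_i$ decreases at unit rate if $Q_i>0$. All processes are right-continuous. The \emph{backlog} and the \emph{emptying time} are
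\[
M(t):=\sum_i\big(W_i(t)+Q_i(t)\big),\qquad T:=\inf\{t\ge0: M(t)=0\}.
\]
We write $e_i$ for the $i$-th unit vector and $\ind_A$ for the indicator of $A$. If $\pp(\eta_1>\mu_j\tau_j)=0$, then no job is ever pending at queue $j$, and expectations conditioned on this event are read as zero.

\section{Stability}
\label{sec:stab}

\subsection{Markov Model}
\label{sec:markov}

Let $X$ be a right-continuous strong Markov process that describes the network under an admissible discipline. We ask only that the empty network correspond to a single state $\varnothing$, and that $\E_x[M(0)]<\infty$ for every initial state $x$.

The process of \cite[Section~4.2]{AW} is of this kind. It lists the classes of the jobs at each queue in order, together with the remaining service time of the leading job of each class. The service times that it does not record follow their class distributions, which have finite means. For processor sharing, one records the remaining service time of every job.

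We use the standard definition (see \cite[Section~2]{Bramson11}). The process $X$ is \emph{Harris recurrent} if there is a nonzero $\sigma$-finite measure $\varphi$ such that, from every state, $X$ almost surely spends infinite time in each set of positive $\varphi$-measure. It is \emph{positive Harris recurrent} if it also has an invariant probability measure.

\subsection{Load and Spare Capacity}

Define
\[
\alpha_i:=\Lambda p_{0,i}\,\E\Big[\frac{\eta_1}{\mu_i}\wedge\tau_i\Big],\qquad
\nu_j:=\Lambda p_{0,j}\,\pp(\eta_1>\mu_j\tau_j),\qquad
m_j:=\E[\eta_2\mid\eta_1>\mu_j\tau_j],
\]
and $\beta:=\sum_j\nu_jm_j$. Thus $\alpha_i$ is the load that first visits put on queue $i$, and $\nu_j$ is the arrival rate of pending jobs at queue $j$. The \emph{nominal load} of queue $i$, as defined in~\cite{AW}, is
\[
\rho_i=\alpha_i+\frac{p_{1,i}}{\mu_i}\,\beta .
\]
Suppose that $\rho_i<1$ for all $i$. Then the \emph{spare capacity} $c_i:=1-\alpha_i$ lies in $(0,1]$ and exceeds $\beta p_{1,i}/\mu_i$. Hence
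\begin{equation}
\label{eq:load}
\kappa\beta<1,\qquad\text{where }\ \kappa:=\max_i\frac{p_{1,i}}{\mu_ic_i}.
\end{equation}
The $N$ load conditions combine into this one inequality because re-routing does not depend on the first queue.

\subsection{Emptying Time and Positive Harris Recurrence}

\begin{proposition}
\label{prop1}
Suppose that $\rho_i<1$ for all $i$. There is a finite constant $C$, depending only on the model parameters, such that
\[
\E[T]\le C\big(1+\E[M(0)]\big)
\]
for every admissible discipline and every initial configuration, random or not.
\end{proposition}

The reason is the following. Service and first visits together lower $W_i/c_i$ at mean rate exactly $1$ while queue $i$ is busy. So they lower any convex combination of the $W_i/c_i$ over busy queues at rate~$1$. A timeout at queue $j$ raises such a combination by at most $\kappa m_j$ on average, and these costs accrue at rate $\kappa\beta<1$. In the proof, the gradient of the soft maximum supplies the convex combination.

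The theorem of Anselmi and Walton \cite[Theorem~1]{AW} then follows by regeneration.

\begin{theorem}
\label{th1}
If $\rho_i<1$ for all $i$, then the process $X$ of Section~\ref{sec:markov} is positive Harris recurrent.
\end{theorem}

\begin{remark}
\normalfont
The load condition is also necessary, by a standard argument. Let $X$ be positive Harris recurrent with stationary law $\pi$. From any state, the network has a positive probability of being empty at some integer time, so $\pi(\{\varnothing\})>0$. Start from $\varnothing$. By the ergodic theorem, the network is empty for a long-run fraction $\pi(\{\varnothing\})$ of the time. If it is empty at time $t$, then queue $i$ has done all the work that the arrivals so far had for it, which takes time $\rho_it+o(t)$ by the law of large numbers. Hence $\rho_i\le1-\pi(\{\varnothing\})<1$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

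The stability of a speculative queueing network comes down to inequality~\eqref{eq:load}, and a soft maximum turns that inequality into a bound on the emptying time without any scaling limit. The order of service never enters the calculation. We have not addressed networks in which a job can time out several times, a question raised in~\cite{AW}.

\section*{Proof of Proposition~\ref{prop1}}

We may assume that $\E[M(0)]<\infty$. Let $\varepsilon:=(1-\kappa\beta)/3$, which is positive by~\eqref{eq:load}, and let $Z_k:=\sigma_k/c_{\ell_k}$ for $k=1,2$.

\medskip\noindent\textbf{The Lyapunov Function.}
For $\theta>0$ and $w\in\mathbb{R}_+^N$, put
\[
\Phi(w):=\frac1\theta\log\sum_ie^{\theta w_i},\qquad
g_i:=\partial_i\Phi(w)=e^{\theta(w_i-\Phi(w))} .
\]
The $g_i$ are positive and sum to one, and $\partial_i^2\Phi=\theta g_i(1-g_i)\le\theta$. So adding $z\ge0$ to $w_i$ raises $\Phi$ by at most $\min\{z,\,g_iz+\theta z^2\}$, and adding a further $\theta$ raises it by at most $\theta$. Therefore
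\begin{equation}
\label{eq:jump}
\Phi\big(w+(z+\theta)e_i\big)-\Phi(w)\le g_iz+r(z),\qquad r(z):=\theta+\min\{z,\theta z^2\}.
\end{equation}
Since $Z_1$ and $Z_2$ are integrable, dominated convergence lets us fix $\theta$ so small that $\Lambda\,\E[r(Z_1)+r(Z_2)]\le\varepsilon$. With $d_j:=\kappa m_j+\E[r(Z_2)\mid\eta_1>\mu_j\tau_j]$, this gives
\begin{equation}
\label{eq:budget}
\Lambda\,\E[r(Z_1)]+\sum_j\nu_jd_j\le\kappa\beta+\varepsilon=1-2\varepsilon .
\end{equation}
Our Lyapunov function is
\[
L(t):=\Phi(w(t))+\sum_jd_jU_j(t)\ge0,\qquad\text{where }\ w_i(t):=\frac{W_i(t)}{c_i}+\theta Q_i(t).
\]

\medskip\noindent\textbf{Drift.}
The process $L$ changes in three ways. In each of them, $g$ is evaluated just before the change.
\begin{itemize}
\item[i)] \emph{Service.} Between events, $L'=-\sum_{i:\,Q_i>0}g_i/c_i$. Removing a job from queue $i$ at the end of a visit lowers $w_i$ by $\theta$, which only lowers $\Phi$.

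\item[ii)] \emph{Re-routing.} When a job just removed from queue $j$ starts its second visit, we account for the unit drop in $U_j$ and for the new visit together. By~\eqref{eq:jump}, $L$ rises by at most $g_{\ell_2}Z_2+r(Z_2)-d_j$. By~(H), the mean of this bound given the history is
\[
\sum_ig_i\frac{p_{1,i}\,m_j}{\mu_ic_i}-\kappa m_j\le0 .
\]

\item[iii)] \emph{Arrival.} By~\eqref{eq:jump}, a new job raises $L$ by at most $g_{\ell_1}Z_1+r(Z_1)+d_{\ell_1}\ind_{\{\text{it is pending}\}}$. By~\eqref{eq:budget} and $\alpha_i=1-c_i$, the mean of this bound over the job's marks, multiplied by $\Lambda$, is at most
\[
\sum_ig_i\frac{\alpha_i}{c_i}+1-2\varepsilon=\sum_i\frac{g_i}{c_i}-2\varepsilon .
\]
\end{itemize}

Fix $t$, add up these changes until time $T\wedge t$, and take expectations. The sums are integrable, because the bounds for one job are at most a constant times $1+Z_1+Z_2$ in absolute value, and only initial jobs and arrivals in $[0,t]$ take part. The terms in~ii) have total mean at most zero, because whether a re-routing occurs by time $T\wedge t$ is known before its pair is revealed. For~iii) we use the compensation formula \cite[Chapter~VIII]{Bremaud}: a nonnegative predictable function of time and mark, summed over the Poisson arrivals, has the same mean as $\Lambda$ times the time integral of its average over the mark. The busy queues cancel between i) and~iii), leaving
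\[
0\le\E[L(T\wedge t)]\le\E[L(0)]+\E\int_0^{T\wedge t}\Big(\sum_{i:\,Q_i(s)=0}\frac{g_i}{c_i}-2\varepsilon\Big)\dd s .
\]
An empty queue has $w_i=0$, and so $g_i=e^{-\theta\Phi(w)}$. Let $b:=\sum_i1/c_i$ and choose $K>0$ with $be^{-\theta K}\le\varepsilon$. The sum over empty queues is always at most $b$, and it is at most $\varepsilon$ outside the event $A_s:=\{\Phi(w(s))\le K\}$. Hence
\begin{equation}
\label{eq:drift}
\varepsilon\,\E[T\wedge t]\le\E[L(0)]+b\int_0^\infty\pp(A_s,\,T>s)\dd s .
\end{equation}

\medskip\noindent\textbf{Small Backlogs.}
On $A_s$ every $w_i(s)$ is at most $K$. So the total workload is at most $NK$ and there are at most $n:=NK/\theta$ jobs. Choose $y$ so that a pending job, at any queue, has $\sigma_2\le y$ with probability at least $1/2$. Put $h:=NK+ny+1$ and $\delta:=2^{-n}e^{-\Lambda h}$.

Condition on the history at time $s$, and suppose that $A_s$ holds. By~(H), with probability at least $\delta$ every pending job has $\sigma_2\le y$ and nothing arrives in $(s,s+h]$. In that case the servers have less than $h$ units of work to do in this interval. A nonempty network works at total rate at least one, so $T\le s+h$. It follows that
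\[
\delta\int_0^\infty\pp(A_s,\,T>s)\dd s\le\int_0^\infty\pp(s<T\le s+h)\dd s\le h .
\]
Substituting in~\eqref{eq:drift} and letting $t\to\infty$ gives $\varepsilon\,\E[T]\le\E[L(0)]+bh/\delta$. Finally, $\Phi(w)\le\theta^{-1}\log N+\max_iw_i$, so $L(0)$ is at most a constant times $1+M(0)$. \qed

\section*{Proof of Theorem~\ref{th1}}

By Proposition~\ref{prop1}, $X$ reaches $\varnothing$ almost surely from every state. Start from $\varnothing$ and let $R:=\inf\{t\ge1:X(t)=\varnothing\}$. Since $\E_\varnothing[M(1)]<\infty$, Proposition~\ref{prop1} applied from time $1$ gives $\E_\varnothing[R]<\infty$.

By the strong Markov property, the path after time $T$ splits into i.i.d.\ cycles with lengths distributed as $R$. With probability at least $e^{-\Lambda}$, a cycle spends one unit of time in $\varnothing$. So $X$ spends infinite time in $\varnothing$, and it is Harris recurrent with $\varphi$ the unit mass at $\varnothing$.

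For bounded measurable $f$, put $\pi(f):=\E_\varnothing\int_0^Rf(X(s))\dd s$ and $P_tf(x):=\E_x[f(X(t))]$. The Markov property gives
\[
\pi(P_tf)=\E_\varnothing\int_t^{R+t}f(X(s))\dd s=\pi(f),
\]
where the last step holds because $X(R)=\varnothing$, so that the integrals over $[R,R+t]$ and $[0,t]$ have the same mean. Thus $\pi/\E_\varnothing[R]$ is an invariant probability measure. \qed

\end{document}
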